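# Thompson Sampling of Lacing Values: Value-at-Risk Needs a Random Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Thompson sampling algorithms of Nguyen, Dai, Low, and Jaillet for the *value-at-risk* (VaR) and *conditional value-at-risk* (CVaR) of a black-box function sample only the optimization variable. They choose the environment from confidence bounds. This paper asks whether the environment can be sampled too, by querying where a posterior sample attains its risk. The answer depends on the correlation between the samples used for the two choices. For VaR, every fixed correlation, including reusing one sample or drawing two independent ones, can incur regret linear in the horizon on problems with polylogarithmic information gain. Drawing the correlation uniformly from $[0,1]$ succeeds, and improves the existing regret bound by replacing its exploration parameter with half the entropy of the maximizer. For every distribution of the correlation, we determine the exact constant in the inequality behind this bound. The uniform distribution is the only optimal one for VaR. For CVaR, the optimal distributions are exactly those stochastically dominated by it.

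## 1 Introduction

In *Bayesian optimization* (BO) of a risk measure [4], an unknown function $f(\mathbf x,\mathbf w)$ depends on an *optimization variable* $\mathbf x$ and an *environment* $\mathbf w$. The environment is a random variable $\mathbf W$ at deployment, but a simulator lets us select it during optimization. The goal is to maximize VaR or CVaR of $f(\mathbf x,\mathbf W)$ over $\mathbf x$.

The work of [10] gives two Thompson sampling algorithms for this problem, V-TS and CV-TS. Both select $\mathbf x_t$ by maximizing the risk measure of a posterior sample. Both then select $\mathbf w_t$ as a *lacing value* (LV) of a pair of confidence bounds. Hence they still need an exploration parameter, which enters their regret bounds and grows with the horizon and the number of environments.

A posterior sample has an LV of its own: the environment at which it attains its VaR. Can this LV be queried instead, and from which sample should it come? The obvious candidates are the sample that selected $\mathbf x_t$ and an independent one. They are the cases $\rho=1$ and $\rho=0$ of a second sample having correlation $\rho$ with the first. We study the algorithm that draws $\rho$ from a distribution $\nu$ (Sec. 3) and answer the question for every $\nu$.

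First, uniform $\nu$ gives Bayesian regret at most $\sqrt{C_1TH(\mathbf x_*)\gamma_T/2}$ for both VaR and CVaR (Sec. 4.1). Here $H(\mathbf x_*)$ is the entropy of the maximizer, $\gamma_T$ is the maximum information gain, and $C_1$ depends only on the noise.

Second, we find the best constant in the underlying inequality for every $\nu$ (Sec. 4.2). For VaR, only the uniform distribution attains the constant of Thompson sampling without an environment.

Third, the randomness is necessary for VaR (Sec. 4.3). If $\nu$ misses any open subinterval of $[0,1]$, the regret can be linear with just three environments. In particular, both obvious candidates fail.

Sec. 5 gives a problem on which sampled LVs have regret $O(\sqrt{T\log T})$, while the LVs of [10] have linear regret.

**Related works.** LVs were introduced for VaR in [11] and extended to CVaR in [10]. The work of [7] randomizes the exploration parameter for general robustness measures. This removes its growth with the horizon but keeps a term $\log(|\mathbb X||\mathbb W|)$. The work of [9] treats CVaR with unknown hyperparameters; for a single model, its rule selects the environment of maximum posterior variance. Without an environment, entropy bounds for Thompson sampling originate in [15], and a bound of order $\sqrt{T\gamma_T\log|\mathbb X|}$ appears in [17]. The work of [5] samples a target set from the posterior and queries its most uncertain point. Thompson sampling can fail in matrix games [12], and using a separate sample to choose the worst case is an existing idea in max-min BO [8]. We know of no earlier study of the correlation between the two samples.

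Our upper bound adapts the semigroup argument of Otto and Villani [13]. Averaging over correlated Gaussian pairs is a classical proof device, with a uniform angle in the Maurey–Pisier inequality [14] and a uniform correlation in covariance identities [3]. Here the averaging has to be carried out by the algorithm. The convex minorant used for CVaR is a form of Halperin's level function [6].

## 2 Background

### 2.1 Risk Measures and Lacing Values

Let $\mathbb X$ and $\mathbb W$ be finite sets, each with a fixed ordering that breaks ties. Let $\mathbf W$ have a known distribution $p$ on $\mathbb W$. At *risk level* $\alpha\in(0,1)$, VaR and CVaR are

$$
v_f(\mathbf x;\alpha)\triangleq\inf\{\omega:P(f(\mathbf x,\mathbf W)\le\omega)\ge\alpha\},\qquad
c_f(\mathbf x;\alpha)\triangleq\frac1\alpha\int_0^\alpha v_f(\mathbf x;\alpha')\,\mathrm d\alpha'.
$$

This integral is the form of CVaR used in the analysis of [10]. It equals the minimum of $\sum_{\mathbf w}q(\mathbf w)f(\mathbf x,\mathbf w)$ over probability vectors $q\le p/\alpha$, so CVaR is concave in $f$. We write $F_f(\mathbf x)$ for whichever risk measure is being maximized. Both are 1-Lipschitz in $f$ for the maximum norm.

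**Definition 1** (Lacing values [11]). Given functions $l\le u$, an LV at $\mathbf x$ and level $\alpha'$ is an environment $\mathbf w$ such that $l(\mathbf x,\mathbf w)\le v_l(\mathbf x;\alpha')$ and $u(\mathbf x,\mathbf w)\ge v_u(\mathbf x;\alpha')$.

### 2.2 Bayesian Optimization and Gaussian Processes

The function $f$ follows a *Gaussian process* (GP) with any prior mean and with prior variances at most 1. Iteration $t$ observes $f(\mathbf x_t,\mathbf w_t)$ plus independent $\mathcal N(0,\sigma_n^2)$ noise, where $\sigma_n>0$. The posterior mean and variance before this observation are $\mu_{t-1}$ and $\sigma_{t-1}^2$.

Let $\mathbf x_*$ maximize $F_f$, and let $H(\mathbf x_*)\le\log|\mathbb X|$ be its prior entropy. The *Bayesian cumulative regret* and the *total queried variance* are

$$
R_T\triangleq\mathbb E\sum_{t=1}^T\big(F_f(\mathbf x_*)-F_f(\mathbf x_t)\big),\qquad
S_T\triangleq\mathbb E\sum_{t=1}^T\sigma_{t-1}^2(\mathbf x_t,\mathbf w_t).
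$$

Let $\gamma_T$ be the largest mutual information between $f$ and observations at $T$ fixed inputs. By Lemmas 5.3 and 5.4 of [16], every algorithm satisfies

$$
S_T\le C_1\gamma_T/4,\qquad C_1\triangleq 8/\log(1+\sigma_n^{-2}).\tag{1}
$$

The algorithms of [10] apply Definition 1 to $l,u=\mu_{t-1}\mp\beta_t^{1/2}\sigma_{t-1}$. Here $\beta_t=2\log(|\mathbb X||\mathbb W|\pi_t/\delta)$, with $\delta\in(0,1)$ and $\sum_t\pi_t^{-1}=1$. V-TS uses the level $\alpha$. CV-TS, and its optimistic counterpart CV-UCB, use a level $\alpha'\le\alpha$ that maximizes $v_u-v_l$. The regret bound for V-TS and CV-TS is $\sqrt{C_1T\beta_T\gamma_T}$ plus a constant.

## 3 A BO Algorithm with Sampled Lacing Values

### 3.1 Selection Strategy of $\mathbf x_t$

As in [10], we draw $f_1$ from the posterior and let $\mathbf x_t$ maximize $F_{f_1}$.

### 3.2 Selection Strategy of $\mathbf w_t$

Given a function $f_2$, sort $\mathbb W$ in increasing order of $f_2(\mathbf x,\cdot)$ and lay the masses $p(\mathbf w)$ consecutively on $(0,1]$, as intervals closed on the right. The environment covering $\alpha'$ attains $v_{f_2}(\mathbf x;\alpha')$, so it is an LV for $l=u=f_2$.

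**Definition 2** (Sampled lacing value). The *sampled LV* of $f_2$ at $\mathbf x$ is the environment covering $\alpha'$, where $\alpha'=\alpha$ for VaR and $\alpha'$ is uniform on $(0,\alpha]$ for CVaR.

The distribution $q$ of the sampled LV depends only on the sorted order, and

$$
F_{f_2}(\mathbf x)=\sum_{\mathbf w}q(\mathbf w)f_2(\mathbf x,\mathbf w).\tag{2}
$$

---

**Algorithm 1** Thompson sampling with sampled LVs

**Input:** a probability distribution $\nu$ on $[0,1]$. For $t=1,2,\dots$:

1. Independently draw $f_0$ and $f_1$ from the GP posterior, and $\rho_t$ from $\nu$.
2. Select $\mathbf x_t$ as the maximizer of $F_{f_1}$.
3. Set $f_2=\mu_{t-1}+\rho_t(f_1-\mu_{t-1})+\sqrt{1-\rho_t^2}\,(f_0-\mu_{t-1})$.
4. Select $\mathbf w_t$ as the sampled LV of $f_2$ at $\mathbf x_t$.
5. Observe at $(\mathbf x_t,\mathbf w_t)$ and update the posterior.

---

The function $f_2$ is a posterior sample whatever $\rho_t$ is. The correlation matters because $\mathbf x_t$ is a point where $f_1$ is unusually good, whereas $f_0$ is typical there. As $\rho$ moves from 0 to 1, $F_{f_2}(\mathbf x_t)$ climbs from the typical value to the optimistic one, and the expected climb is the regret. For VaR, the whole climb can take place in any short range of $\rho$, through an environment that attains VaR only in that range.

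## 4 Theoretical Analysis

### 4.1 Regret Bound

Given the history, $(\mathbf x_t,f_1)$ is distributed as $(\mathbf x_*,f)$, and $(\mathbf x_t,f_0)$ as $(\mathbf x_t,f)$. Writing $\mathbb E_t$ for expectation given the history, the expected regret of iteration $t$ is therefore

$$
r_t=\mathbb E_t\big[F_{f_1}(\mathbf x_t)-F_{f_0}(\mathbf x_t)\big].\tag{3}
$$

We bound (3) on each event $\{\mathbf x_t=\mathbf x\}$ with the following lemma (proved in Appendix A).

**Lemma 1.** Let $\theta,\xi$ be independent standard Gaussian vectors, let $\theta^\rho\triangleq\rho\theta+\sqrt{1-\rho^2}\,\xi$, and let $P(\theta\in A)>0$. There is a nondecreasing $J:(0,1)\to[0,\infty)$ with

$$
\int_0^1\rho J(\rho)\,\mathrm d\rho=\log\frac1{P(\theta\in A)}\tag{4}
$$

such that every Lipschitz function $F$ satisfies

$$
\mathbb E[F(\theta)\mid\theta\in A]-\mathbb E[F(\xi)]\le\int_0^1G\sqrt J\,\mathrm d\rho,\qquad
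G(\rho)^2\triangleq\mathbb E\big[\|\nabla F(\theta^\rho)\|^2\mid\theta\in A\big].\tag{5}
$$

If $F$ is concave, $G$ may be replaced in (5) by $G_\downarrow(\rho)\triangleq\min_{0\le\rho'\le\rho}G(\rho')$.

By (2), the variance at a sampled LV dominates the squared gradient of the risk measure. It remains to compare (5) with $\int G^2\,\mathrm d\nu$, which leads to two constants.

Let $\nu'$ be the density of the absolutely continuous part of $\nu$. Let $V(a)\triangleq\nu([0,a))$, let $\check V$ be the greatest convex minorant of $V$ on $[0,1]$, and let $\check\nu$ be the right derivative of $\check V$. With $1/0=\infty$, define

$$
K_{\rm V}(\nu)\triangleq\sup_{0\le a<1}\frac2{1-a^2}\int_a^1\frac{\mathrm d\rho}{\nu'(\rho)},\qquad
K_{\rm C}(\nu)\triangleq2\int_0^1\frac{\mathrm d\rho}{\check\nu(\rho)}.
$$

The resulting bound is proved in Appendix B.

**Theorem 1.** Let $K=K_{\rm V}(\nu)$ for VaR and $K=K_{\rm C}(\nu)$ for CVaR. If $K<\infty$, Algorithm 1 satisfies

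$$
R_T\le\sqrt{K\,T\,H(\mathbf x_*)\,S_T}.\tag{6}
$$

For uniform $\nu$ both constants equal 2, and

$$
R_T\le\sqrt{C_1\,T\,H(\mathbf x_*)\,\gamma_T/2}.\tag{7}
$$

Thus $\beta_T$ in the bound of [10] is replaced by $H(\mathbf x_*)/2\le\frac12\log|\mathbb X|$. No factor $\log|\mathbb W|$ remains, although $\gamma_T$ still refers to the kernel on $\mathbb X\times\mathbb W$.

### 4.2 Optimal Distributions of the Correlation

Both constants are exact (proved in Appendix C).

**Theorem 2.** Fix $\nu$, $T$, and $\sigma_n$.

(a) For every $\alpha\in(0,1)$ and $0<K<K_{\rm V}(\nu)$, there is a VaR problem at level $\alpha$ on which Algorithm 1 violates (6).

(b) For every $0<K<K_{\rm C}(\nu)$, there is a CVaR problem, at some risk level, on which Algorithm 1 violates (6).

For (a), each $\mathbf x$ receives a block of independent Gaussians, and VaR is made to follow a prescribed increasing function of the block's maximum. When $\rho<a$, the large coordinate of the selected block is hidden among the others. This produces the supremum over $a$ in $K_{\rm V}$.

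**Corollary 1.** Both constants are at least 2. Moreover, $K_{\rm V}(\nu)=2$ if and only if $\nu$ is uniform, and $K_{\rm C}(\nu)=2$ if and only if $\nu([0,a))\ge a$ for all $a\in[0,1]$.

*Proof.* If $z\ge0$ and $\int_0^1z\le1$, the Cauchy–Schwarz inequality gives $\int_0^11/z\ge1$, with equality only if $z=1$ almost everywhere. Apply this to $\nu'$, taking $a=0$, and to $\check\nu$. Conversely, uniform $\nu$ has $K_{\rm V}=\sup_a2/(1+a)=2$. Finally, $V(0)=0$ and $V(1)\le1$, so $\check V$ is the identity exactly when $V(a)\ge a$ for all $a$. $\square$

**Remark 1.** No rule for selecting $\mathbf w_t$ can reduce the constant below 2. With one environment and independent standard Gaussian values, Thompson sampling has $S_1=1$ and $R_1\sim\sqrt{2\log|\mathbb X|}$.

**Remark 2** (CVaR vs. VaR). An independent second sample is optimal for CVaR, yet has $K_{\rm V}=\infty$. For VaR, even a positive density on $(0,1)$ is not enough. If $\nu'\propto\rho^{i-1}(1-\rho)^{j-1}$ with $i,j>0$, then $K_{\rm V}<\infty$ exactly when $i<2$ and $j\le1$.

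### 4.3 Linear Regret of Fixed Correlations

Theorem 2 concerns (6), which involves $S_T$. When $\nu$ has a gap, bounds in terms of $\gamma_T$ fail as well (proved in Appendix D).

**Theorem 3.** Let $\alpha\in(0,1)$ and $0\le\rho_-<\rho_+\le1$. Suppose that either

- the risk measure is VaR and $\nu((\rho_-,\rho_+))=0$, or
- the risk measure is CVaR, $\rho_-=0$, and $\nu([0,\rho_+))=0$.

For every $T\ge2$, there is a problem with $|\mathbb W|\le3$, $\log|\mathbb X|=O(\log T)$, and $\gamma_T=O(\log^2T)$ on which Algorithm 1 has

$$
R_T\ge(1-\alpha)T/2.
$$

The implied constants depend only on $\rho_+-\rho_-$ and $\sigma_n$.

On the same problem, uniform $\nu$ has regret $O(\sqrt{T\log^3T})$ by (7). The problems in Theorems 2 and 3 depend on $T$ and have nonzero prior means.

## 5 Comparison with Other Selection Strategies

Selecting $\mathbf w_t$ by maximum posterior variance also gives (6) with $K=2$ (Appendix B). However, that rule and the rule of [10] can spend every query on environments that barely affect the risk, which makes $S_T$ large. The following example shows the effect on regret (proved in Appendix E).

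**Proposition 1.** For every $\alpha\in(0,1)$ and $T$, there is a CVaR problem with zero prior mean and $|\mathbb X|=2$ on which CV-UCB, CV-TS, and maximum-variance selection all have $R_T\ge T/3$. On this problem, Algorithm 1 with uniform $\nu$ has

$$
R_T\le\sqrt{2T\big(1+\sigma_n^2\log(1+T/\sigma_n^2)\big)}.
$$

## 6 Conclusion

The LV of a posterior sample can replace the LV of confidence bounds, which removes the exploration parameter and sharpens the regret bound. For CVaR, concavity allows this sample to be independent of the one that selects $\mathbf x_t$. For VaR, the correlation must range over all of $[0,1]$, and the uniform distribution is the unique best choice. These results are for a well-specified GP and one query per iteration. We have not analyzed batch queries or evaluated the algorithm empirically.

## A Proof of Lemma 1

Let $\mathcal N$ be the standard Gaussian measure, and let $U_\rho h(z)\triangleq\mathbb E\,h(\rho z+\sqrt{1-\rho^2}\,\xi)$ be the Ornstein–Uhlenbeck operator. Put $h_\rho\triangleq U_\rho\mathbf 1_A/\mathcal N(A)$. The pair $(\theta,\theta^\rho)$ is exchangeable, so the law of $\theta^\rho$ given $\theta\in A$ is $Q_\rho\triangleq h_\rho\,\mathcal N$.

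We use the following standard properties [2]. The map $\rho\mapsto h_\rho$ is continuous from $[0,1]$ to $L^2(\mathcal N)$. For $\rho,\rho'\in(0,1)$, the function $h_\rho$ is smooth, positive, and bounded by $1/\mathcal N(A)$, and

$$
h_{\rho\rho'}=U_{\rho'}h_\rho,\qquad\nabla h_{\rho\rho'}=\rho'\,U_{\rho'}\nabla h_\rho,\tag{8}
$$

$$
\frac{\mathrm d}{\mathrm d\rho}\int Fh_\rho\,\mathrm d\mathcal N=\frac1\rho\int\langle\nabla F,\nabla h_\rho\rangle\,\mathrm d\mathcal N,\tag{9}
$$

$$
\frac{\mathrm d}{\mathrm d\rho}\int h_\rho\log h_\rho\,\mathrm d\mathcal N=\frac1\rho\int\frac{\|\nabla h_\rho\|^2}{h_\rho}\,\mathrm d\mathcal N.\tag{10}
$$

Define $J(\rho)\triangleq\rho^{-2}\int\|\nabla h_\rho\|^2/h_\rho\,\mathrm d\mathcal N$. The entropy in (10) is 0 at $\rho=0$ and $\log(1/\mathcal N(A))$ at $\rho=1$, which gives (4). By (8) and Cauchy–Schwarz,

$$
\|\nabla h_{\rho\rho'}\|^2/h_{\rho\rho'}\le\rho'^2\,U_{\rho'}\big(\|\nabla h_\rho\|^2/h_\rho\big).
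$$

Integrating gives $J(\rho\rho')\le J(\rho)$, so $J$ is nondecreasing.

Let $\psi(\rho)\triangleq\int F\,\mathrm dQ_\rho$. By (9) and Cauchy–Schwarz, $\psi'\le G\sqrt J$. The left side of (5) is $\psi(1)-\psi(0)$, so (5) follows.

**Concave $F$.** Equation (9) says that $Q_\rho$ solves the continuity equation with velocity $\nabla h_\rho/(\rho h_\rho)$, whose $L^2(Q_\rho)$ norm is $\sqrt{J(\rho)}$. Along a weakly continuous solution, the quadratic Wasserstein distance is at most the time integral of this norm [1, Theorem 8.3.1]. Integrate $F(z')-F(z)\le\langle\nabla F(z),z'-z\rangle$ against an optimal coupling of $Q_a$ and $Q_b$ to obtain

$$
\psi(b)-\psi(a)\le G(a)\int_a^b\sqrt J\,\mathrm d\rho,\qquad0\le a<b\le1.\tag{11}
$$

The function $G$ is continuous, since $\nabla F$ is bounded and $h_\rho$ is continuous in $L^2$. Fix $\varepsilon>0$ and set $a_0=0$. Let $a_{j+1}$ be the first $\rho>a_j$ with $G(\rho)\le G(a_j)-\varepsilon$, or 1 if there is none. This sequence reaches 1 in finitely many steps, and $G(a_j)\le G_\downarrow+\varepsilon$ on $[a_j,a_{j+1})$. Sum (11) over these intervals and let $\varepsilon\to0$. $\square$

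## B Proof of Theorem 1

Condition on the history before iteration $t$. Write

$$
f_1(\mathbf x,\mathbf w)=\mu_{t-1}(\mathbf x,\mathbf w)+\langle\phi(\mathbf x,\mathbf w),\theta\rangle,\qquad\|\phi(\mathbf x,\mathbf w)\|=\sigma_{t-1}(\mathbf x,\mathbf w),
$$

with $\theta$ standard Gaussian. Then $f_0$ and $f_2$ correspond to $\xi$ and $\theta^{\rho_t}$. Fix $\mathbf x$ with $P_{\mathbf x}\triangleq P(\mathbf x_t=\mathbf x)>0$. Let $A$ be the set of $\theta$ that select $\mathbf x$, and let $F(\theta)\triangleq F_{f_1}(\mathbf x)$.

By (2), $F$ agrees with an affine function on each of the finitely many sets where the sorted order is constant. Two Lipschitz functions have the same gradient almost everywhere on a set where they agree. Hence, almost everywhere,

$$
\|\nabla F\|^2=\Big\|\sum_{\mathbf w}q(\mathbf w)\phi(\mathbf x,\mathbf w)\Big\|^2\le\sum_{\mathbf w}q(\mathbf w)\sigma_{t-1}^2(\mathbf x,\mathbf w),\tag{12}
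$$

with equality when $q$ is a point mass. Every $Q_\rho$ is absolutely continuous and $\rho_t$ is independent of $(\theta,\xi)$, so

$$
\int G^2\,\mathrm d\nu\le s_{\mathbf x}\triangleq\mathbb E_t\big[\sigma_{t-1}^2(\mathbf x,\mathbf w_t)\mid\mathbf x_t=\mathbf x\big].
$$

Let $\Delta_{\mathbf x}$ be the left side of (5). We claim that

$$
\Delta_{\mathbf x}\le\sqrt{K\,s_{\mathbf x}\log(1/P_{\mathbf x})}.\tag{13}
$$

**VaR.** By Cauchy–Schwarz,

$$
\Big(\int_0^1G\sqrt J\Big)^2\le\int_0^1G^2\nu'\cdot\int_0^1\frac J{\nu'}\le s_{\mathbf x}\int_0^1\frac J{\nu'}.
$$

Each superlevel set of $J$ is an interval ending at 1, and $\int_a^11/\nu'\le K_{\rm V}\int_a^1\rho\,\mathrm d\rho$ for every $a$. Integrating over the levels gives $\int J/\nu'\le K_{\rm V}\int\rho J$. Now (4) yields (13).

**CVaR.** Here $F$ is concave, so we may use $G_\downarrow$, and

$$
\Big(\int_0^1G_\downarrow\sqrt J\Big)^2\le\int_0^1G_\downarrow^2\,\check\nu\cdot\int_0^1\frac J{\check\nu}.
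$$

Each nonempty superlevel set of $G_\downarrow^2$ is an interval containing 0, and $\int_0^a\check\nu\le\nu([0,a))$. So the first factor is at most $\int G_\downarrow^2\,\mathrm d\nu\le s_{\mathbf x}$. For the second, $J$ and $\rho$ are nondecreasing while $1/\check\nu$ is nonincreasing. Chebyshev's integral inequality, applied twice, gives

$$
\int_0^1\frac J{\check\nu}\le\int_0^1J\cdot\int_0^1\frac1{\check\nu}\le2\int_0^1\rho J\cdot\int_0^1\frac1{\check\nu}.
$$

Again (4) yields (13).

**Summation.** Let $H_t\triangleq\sum_{\mathbf x}P_{\mathbf x}\log(1/P_{\mathbf x})$. This is the posterior entropy of $\mathbf x_*$, so $\mathbb E H_t\le H(\mathbf x_*)$. By (3), (13), and Cauchy–Schwarz,

$$
r_t=\sum_{\mathbf x}P_{\mathbf x}\Delta_{\mathbf x}\le\sqrt{K\,H_t\,\mathbb E_t[\sigma_{t-1}^2(\mathbf x_t,\mathbf w_t)]}.
$$

Taking expectations, summing over $t$, and applying Cauchy–Schwarz again gives (6). Then (1) gives (7). $\square$

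For maximum-variance selection, (12) gives $G\le\max_{\mathbf w}\sigma_{t-1}(\mathbf x,\mathbf w)=\sqrt{s_{\mathbf x}}$. Since $(\int\sqrt J)^2\le\int J\le2\int\rho J$, (13) holds with $K=2$.

## C Proof of Theorem 2

We first violate (6) at $T=1$, allowing prior variances above 1. Appendix C.4 restores the normalization and treats general $T$. Throughout, $Z$ is a standard Gaussian variable.

### C.1 Choice of Slopes

**VaR.** Choose $a\in[0,1)$ with $\int_a^11/\nu'>K(1-a^2)/2$. We need a function $g\ge0$ such that

$$
\frac2{1-a^2}\Big(\int_0^1g\,\mathrm d\rho\Big)^2>K\int g^2\,\mathrm d\nu.\tag{14}
$$

Set $g=1/(\nu'+\varepsilon)$ on $(a,1)$, except on a Lebesgue-null set carrying the singular part of $\nu$, and set $g=0$ elsewhere. Then $\int g^2\,\mathrm d\nu\le\int g\,\mathrm d\rho$, and $\int g\,\mathrm d\rho\uparrow\int_a^11/\nu'$ as $\varepsilon\downarrow0$. So (14) holds for small $\varepsilon$.

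The strict inequality survives approximation in $L^2(\nu+\mathrm{Leb})$. Approximate first by continuous functions compactly supported in $(a,1)$, and then by step functions. We may thus assume that

$$
g=g_j>0\text{ on }[a_{j-1},a_j),\qquad a<a_0<\dots<a_m=1,
$$

with $g=0$ elsewhere and with no breakpoint in $(0,1)$ an atom of $\nu$.

**CVaR.** Take $a=0$, $g=1/(\check\nu+\varepsilon)$ on $[0,1)$, and $g(1)=0$. Each nonempty set $\{g>y\}$ with $y>0$ has the form $[0,e)$, where either $e=1$ or $\check V$ is not affine near $e$. Since $V$ is lower semicontinuous, $\check V(e)=V(e)$ at such points. Integrating over the levels gives

$$
\int g^2\,\mathrm d\nu=\int_0^1g^2\,\check\nu\,\mathrm d\rho\le\int_0^1g\,\mathrm d\rho.
$$

So (14) holds for small $\varepsilon$. Approximate $g$ from below by a step function and add a small constant on $[0,1)$. We may thus assume that $g$ is a positive nonincreasing step function on $[0,1)$ with $m$ steps, that $g(1)=0$, and that no breakpoint in $(0,1)$ is an atom of $\nu$. Extend $g$ by $g(0)$ to the left of 0 and by 0 to the right of 1.

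In both cases, for a large parameter $b$, define

$$
\Gamma(s)\triangleq\int_0^sg(y/b)\,\mathrm dy,\qquad\bar\Gamma\triangleq\Gamma(b)=b\int_0^1g\,\mathrm d\rho.
$$

### C.2 Realizing the Slopes by VaR

In the VaR case, fix $a_-\in(a,a_0)$ and a constant $L>\max(1,\max g)$ with $L(a_0-a_-)>\int_0^1g$.

**Lemma 2.** For every $M\ge1$ and $b>0$, there is a distribution on finitely many affine functions of $z\in\mathbb R^M$, all with gradient norm at most $L$, whose VaR $F(z)$ at level $\alpha$ has the following properties. Writing $s=\max_iz_i$:

(i) $0\le F\le\bar\Gamma+1$, and $F=\bar\Gamma+1$ if and only if $s\ge b+1/L$.

(ii) $F=\Gamma(s)$ if $s\le b$ and at most one coordinate exceeds $a_-b$.

*Proof.* We use unnormalized weights. The *quantile* of a weighted family at threshold $\tau$ is the least $\omega$ such that the functions exceeding $\omega$ have total weight at most $\tau$. It is VaR at level $1-\tau/(\text{total weight})$.

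*Step 1: the increasing part.* Let $\ell_j$ be the line that agrees with $\Gamma$ on $[a_{j-1}b,a_jb]$. Include each function $\ell_j(z_i)$ with weight $p_j=(4M)^{-j}$. The functions with index greater than $j$ then weigh at most $p_j/3$ in total. For $s\in(a_{j-1}b,a_jb)$, set

$$
n(s)\triangleq p_j/2+\sum_{k<j}p_k\mathbf 1\{\ell_k(s)>\Gamma(s)\}.
$$

This is a step function on $(a_0b,b)$. We cancel each of its jumps:

- Where $n$ jumps up by $e$ at $y$, add the constant function $\Gamma(y)$ with weight $e$.
- Where $n$ jumps down by $e$ at $y$, add the $M$ functions $\Gamma(y)+L(z_i-y)$, each with weight $e$.

Suppose $s\in(a_0b,b)$ and all other coordinates are at most $a_-b$. An added constant exceeds $\Gamma(s)$ exactly when $s<y$. An added function of the largest coordinate exceeds $\Gamma(s)$ exactly when $s>y$. The added functions of the other coordinates are negative, by the choice of $L$. So, outside a finite set of $s$, the sum of $n(s)$ and the added weight above $\Gamma(s)$ is a constant. Call it $\tau$.

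For $s\in(a_{j-1}b,a_jb)$ and $k\le j$, every other coordinate satisfies $\ell_k(z_i)<\Gamma(a_{k-1}b)\le\Gamma(s)$. The total weight strictly above $\Gamma(s)$ therefore lies in $[\tau-p_j/2,\ \tau-p_j/6]$. The function $\ell_j$ of the largest coordinate equals $\Gamma(s)$ and has weight $p_j$. Hence the quantile $\tilde F$ at threshold $\tau$ equals $\Gamma(s)$.

By continuity, this holds for all $s\in[a_0b,b]$. Since $\tilde F$ is nondecreasing in each coordinate, $\tilde F\le0$ when $s\le a_0b$ and the other coordinates are at most $a_-b$.

*Step 2: clipping.* The maximum of a quantile and a new function is again a quantile: give the new function weight greater than $\tau$. So is their minimum: give the new function the whole previous weight, and add that weight to $\tau$. Therefore

$$
F\triangleq\min\Big\{\bar\Gamma+1,\ \max\big\{0,\ \max_i\big(\bar\Gamma+L(z_i-b)\big),\ \min\{\bar\Gamma,\tilde F\}\big\}\Big\}
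$$

is a quantile. It satisfies (i). It satisfies (ii) because $\bar\Gamma+L(s-b)\le\Gamma(s)$ for $s\le b$.

*Step 3: the risk level.* Adding the constant $-1$ with any weight leaves $F$ unchanged. So does adding the constant $\bar\Gamma+2$ with any weight, if $\tau$ is raised by that weight. These two operations move the level to any value in $(0,1)$. $\square$

In the CVaR case, take $M=1$ and $F=\Gamma$. This concave function is the minimum of $m+1$ lines. With equal weights and $\alpha=1/(m+1)$, the minimum is their CVaR and $q$ is a point mass. It attains its maximum exactly when $s\ge b$.

### C.3 One Iteration

Let $M=\lceil e^{a^2b^2/2}\rceil$ and $|\mathbb X|=N=\lceil b/(M\,P(Z>b+1))\rceil$. As $b\to\infty$,

$$
NM=e^{b^2/2+O(b)},\qquad H(\mathbf x_*)\le\log N=(1-a^2)b^2/2+O(b).\tag{15}
$$

Give each $\mathbf x$ an independent standard Gaussian block $\theta_{\mathbf x}\in\mathbb R^M$. Let $f(\mathbf x,\cdot)$ list the functions of Appendix C.2 evaluated at $\theta_{\mathbf x}$, and let $p$ be their distribution.

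**Regret.** With probability at least $1-e^{-b}$, some coordinate exceeds $b+1$. The maximizing block then attains the largest value of $F$ and, almost surely, has a coordinate above $b$. A fixed block has expected value $o(b)$. For VaR this follows from Lemma 2 and $M\,P(Z>a_-b)\to0$, and for CVaR from $|\Gamma(s)|\le g(0)|s|$. Therefore

$$
R_1=(1+o(1))\,b\int_0^1g\,\mathrm d\rho.\tag{16}
$$

**Queried variance.** Let $\theta$ and $\theta^\rho$ now represent $f_1$ and $f_2$. Since (12) is an equality, $S_1=\int\mathbb E\|\nabla F(\theta^\rho_{\mathbf x_1})\|^2\,\mathrm d\nu(\rho)$.

Fix $\rho\in[0,1)$ at which the extended $g$ is continuous, and take $\varepsilon>0$ so that $g$ is constant within $3\varepsilon$ of $\rho$. Call a coordinate $(\mathbf x,i)$ *bad* if $\theta_{\mathbf x,i}>b$ and one of the following holds:

- $\theta_{\mathbf x,i}>(1+\varepsilon)b$;
- $|\xi_{\mathbf x,i}|>\varepsilon b$;
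- $\theta^\rho_{\mathbf x,i'}>a_-b$ for some $i'\ne i$ (this case is absent when $M=1$).

By independence, the expected number of bad coordinates is at most

$$
NM\Big[P(Z>(1+\varepsilon)b)+P(Z>b)\big(P(|Z|>\varepsilon b)+(M-1)P(Z>a_-b)\big)\Big],
$$

which tends to 0 by (15). So, with probability tending to 1, the block $\theta^\rho_{\mathbf x_1}$ has one coordinate within $2\varepsilon b$ of $\rho b$ and all others at most $a_-b$. On this event, $\|\nabla F\|=g(\rho)$ almost surely.

For $\rho=1$, with probability tending to 1 the selected block lies where $F$ is maximal, so $\|\nabla F\|=0=g(1)$. The gradients are bounded uniformly in $b$, and dominated convergence gives

$$
S_1\to\int g^2\,\mathrm d\nu.\tag{17}
$$

By (14)–(17), $R_1^2>K\,H(\mathbf x_*)\,S_1$ for large $b$.

### C.4 Any Horizon

Fix such a problem, with its values $R_1$ and $S_1$, and multiply $f$ by a small $\eta>0$. The prior variances become at most 1. The maximizer and the sampled LV are unchanged as functions of the Gaussian coordinates.

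After at most $T$ observations, these coordinates have posterior $\mathcal N(\mathbf m,\Sigma)$. As $\eta\to0$, we have $\Sigma\to I$ uniformly and $\mathbb E\|\mathbf m\|^2=\mathbb E\operatorname{tr}(I-\Sigma)\to0$.

As $(\mathbf m,\Sigma)\to(0,I)$, the joint law of the coordinates of $f_1$ and $f_2$ converges in total variation for each $\rho$. Indeed, it is a nondegenerate Gaussian when $\rho<1$, and $f_2=f_1$ when $\rho=1$. After rescaling, the queried variances are bounded and the risk differences in (3) have uniformly bounded second moments. Hence $R_T/\eta\to TR_1$ and $S_T/\eta^2\to TS_1$, so (6) fails for small $\eta$. $\square$

## D Proof of Theorem 3

Set

$$
d=\Big\lceil\frac{9\pi\log(8T)}{(\rho_+-\rho_-)^2}\Big\rceil,\qquad\bar s=\sqrt{2d/\pi},\qquad\Delta=\frac{(\rho_+-\rho_-)\bar s}3,
$$

and let $s_-=\rho_-\bar s+\Delta$ and $s_+=\rho_+\bar s-\Delta$. Then $s_+-s_-=\Delta$ and $\Delta^2\ge2\log(8T)$, so $\Delta\ge2$.

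**The problem.** Let $\mathbb X=\{\pm d^{-1/2}\}^d$, let $\theta$ be standard Gaussian in $\mathbb R^d$, and write $s=\langle\mathbf x,\theta\rangle$. For $\eta\in(0,1)$, define

$$
f(\mathbf x,1)=s_-+\eta(s-s_-),\qquad f(\mathbf x,2)=s,\qquad f(\mathbf x,3)=s_++\eta(s-s_+).
$$

The kernel has rank at most $d$, so $\gamma_T\le\frac d2\log(1+T/\sigma_n^2)$. Also $\log|\mathbb X|=d\log2$.

For VaR, take $p=(\alpha-\varepsilon,\ 2\varepsilon,\ 1-\alpha-\varepsilon)$ with $0<2\varepsilon<\min(\alpha,1-\alpha)$. VaR is attained at environment 1 when $s<s_-$, at environment 2 when $s_-<s<s_+$, and at environment 3 when $s>s_+$.

For CVaR, delete environment 1 and take $p(2)=1-\alpha$ and $p(3)=\alpha$. When $s>s_+$, the sampled LV is environment 3. When $s<s_+$, we have $q(2)\ge1-\alpha$.

In both cases, the risk measure is strictly increasing in $s$ and rises by at least $(1-\alpha)\Delta$ from $s_-$ to $s_+$. Its maximizer is $\operatorname{sign}(\theta)/\sqrt d$.

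**A likely event.** Let $\mathcal N(\mathbf m_t,\Sigma_t)$ be the posterior of $\theta$ before iteration $t$. Generate $f_1$ and $f_0$ from $\mathbf m_t+\Sigma_t^{1/2}\zeta_t$ and $\mathbf m_t+\Sigma_t^{1/2}\xi_t$, with independent standard Gaussian $\zeta_t,\xi_t$. Put

$$
\bar{\mathbf x}_t=\operatorname{sign}(\zeta_t)/\sqrt d,\qquad Y_t=\big\langle\bar{\mathbf x}_t,\ \rho_t\zeta_t+\sqrt{1-\rho_t^2}\,\xi_t\big\rangle.
$$

Let $E$ be the event that $\|\theta\|_1/\sqrt d>\bar s-\Delta$ and, for all $t\le T$, the vector $\zeta_t$ has no zero coordinate, $|Y_t-\rho_t\bar s|<\Delta$, and $\langle\bar{\mathbf x}_t,\theta\rangle<\Delta$.

Given $\rho_t$, the variable $Y_t$ is distributed as $\rho_t\|\zeta_t\|_1/\sqrt d+\sqrt{1-\rho_t^2}\,Z$, with $Z$ an independent standard Gaussian. This is a 1-Lipschitz function of a standard Gaussian vector, with mean $\rho_t\bar s$. Gaussian concentration and a union bound give $P(E^c)\le4Te^{-\Delta^2/2}\le1/2$.

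On $E$, the gap in $\nu$ implies $Y_t\notin[s_-,s_+]$ for VaR and $Y_t>s_+$ for CVaR.

**Environment 2 is never queried.** Fix an outcome in $E$, including the observation noise, and let $\eta\to0$. Suppose the first $t-1$ queries avoid environment 2. Their feature vectors have norm $\eta$, so $\mathbf m_t\to0$ and $\Sigma_t\to I$. For small $\eta$, it follows that $\mathbf x_t=\bar{\mathbf x}_t$ and that the value of $s$ under $f_2$ is arbitrarily close to $Y_t$. So query $t$ also avoids environment 2. By induction, $\mathbf x_t=\bar{\mathbf x}_t$ for all $t\le T$ once $\eta$ is small enough.

In that case $\langle\mathbf x_t,\theta\rangle<s_-$ and $\langle\mathbf x_*,\theta\rangle>s_+$, so every iteration has regret at least $(1-\alpha)\Delta$. By Fatou's lemma, this happens with probability at least $1/4$ for some fixed $\eta>0$. Regret is nonnegative, so $R_T\ge(1-\alpha)\Delta T/4\ge(1-\alpha)T/2$. $\square$

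## E Proof of Proposition 1

Let $\mathbb X=\{\pm1\}$, $\mathbb W=\{0,1,\dots,3T\}$, and $\eta=\alpha/(100T)$. Set $p(0)=1-\eta$, and divide the mass $\eta$ equally among the other environments. For independent standard Gaussians $Z_w$, let $f(x,0)=xZ_0/2$ and $f(x,w)=Z_w$ for $w\ge1$.

**The other rules.** Suppose environment 0 has not been queried before iteration $t\le T$, and put $B=\beta_t^{1/2}$. Environment 0 has confidence interval $[-B/2,B/2]$. The unqueried environments $w\ge1$ have interval $[-B,B]$ and total mass above $2\eta/3$. The queried ones have total mass below $\eta/3$.

At level $\alpha'=\eta/2$, it follows that $v_l\le-B$ and $v_u\ge B/2$. The widest VaR interval thus has length at least $3B/2$, so environment 0 is not an LV for it. Nor does environment 0 have maximum variance. By induction, it is never queried, and $x_t$ is independent of $Z_0$.

Since $q\le p/\alpha$ in (2),

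$$
\mathbb E\max_x\big|c_f(x;\alpha)-xZ_0/2\big|\le2\eta/\alpha.
$$

Each iteration therefore has expected regret at least $\mathbb E|Z_0|/2-4\eta/\alpha>1/3$.

**Algorithm 1.** A sampled LV differs from 0 with probability at most $\eta/\alpha$. After $j$ queries of environment 0, its posterior variance is $1/(4+j/\sigma_n^2)$. Hence

$$
S_T\le\frac{T\eta}\alpha+\sum_{j=0}^{T-1}\frac1{4+j/\sigma_n^2}\le1+\sigma_n^2\log(1+T/\sigma_n^2).
$$

The claim follows from (6) with $K=2$ and $H(\mathbf x_*)\le\log2<1$. $\square$
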